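\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{\sc When Does the Optimal Decision Time Have a Density?\\ Switching Regimes with Age-Dependent Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the law of the smallest optimal stopping time of a nondegenerate switching diffusion whose regime changes at rates depending on the time since the last switch. The coefficients and payoffs are smooth in space and satisfy an integrability condition, while the rates are only continuous. In any dimension, the singular part of this law on $(0,\infty)$ is carried by the states where the gain from waiting vanishes or the stopping region is thin. If the rates are locally $\frac12$-H\"older, a state of the first kind can contribute only if the spatial gradient of the gain vanishes too.

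For monotone projects (positive marginal profit, order-preserving dynamics, and interest rates and exit costs depending only on the regime), locally $\frac12$-H\"older rates therefore give a density on $(0,\infty)$. The exponent is sharp: in a one-dimensional monotone project with a rate that is locally H\"older of every smaller order, the law can be singular continuous up to an arbitrarily small mass.
\end{abstract}

\section{Introduction}

Real options models in the tradition of Dixit and Pindyck \cite{DP} produce a rule for investing in a project or abandoning it. What a regulator or an econometrician observes is the date at which that rule is triggered. The distribution of this date is thus a basic prediction of the model, and the first thing to ask about it is whether it has a density.

Oliveira and Perkowski \cite{OP} model a subsidized project by a switching diffusion in which the risk of a change of subsidy depends on the age of the current scheme. They characterize the value function as the viscosity solution of a system of Hamilton--Jacobi--Bellman (HJB) equations. Their switching rates are arbitrary continuous functions of the age, so every change of subsidy occurs at a time with a density. We ask whether the optimal response can nevertheless concentrate on a set of dates of zero Lebesgue measure.

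With regular data, one would first prove that the stopping boundary is regular. De Angelis and Stabile \cite{DS} give conditions for a Lipschitz boundary, and De Angelis and Lamberton \cite{DL} for a $C^1$ boundary. Both differentiate the data in time. Extending work of Caffarelli \cite{C} and Caffarelli, Petrosyan and Shahgholian \cite{CPS}, Lindgren and Monneau \cite{LM} treat a Dini continuous gain that does not vanish. They show that the regular part of the boundary is $C^1$ for the parabolic distance, which gives a modulus $o(\sqrt t)$ in time.

That modulus does not settle the question. Brownian motion has a passage density through curves that are H\"older of order greater than $\frac12$ (Lee \cite{Lee}; see also Taillefumier and Magnasco \cite{TM}). However, the passage law can be singular for $\frac12$-H\"older curves (Kaufman and Wu \cite{KW}), and even for curves with modulus $o(\sqrt t)$ (Lewis and Silver \cite{LS}). For the heat equation above a parabolic Lipschitz graph, absolute continuity is governed by square function conditions; see Lewis and Murray \cite{LMu}, Bortz, Hofmann, Martell and Nystr\"om \cite{BHMN}, and Bortz, Egert, Ferris and Saari \cite{BEFS}. The last two papers are the closest to ours in spirit, since they recover such conditions from the boundary behavior of a positive solution. They assume the graph to be given. Here the stopping region is unknown, it need not be bounded by a graph, and the gain from waiting may vanish on its boundary.

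In this work the diffusion is nondegenerate, there is no forced exit, and the data are smooth in space and integrable (Assumptions \ref{A1} and \ref{A2}). We call a stopping state \emph{neutral} if the gain from waiting is zero there, and \emph{degenerate} if its spatial gradient is zero as well. We call it \emph{thin} if the gain is negative and the stopping region has density zero in its future. For the law on $(0,\infty)$ of the smallest optimal stopping time, we prove the following.
\begin{itemize}
\item With continuous rates, the singular part is carried by the thin and the neutral states. With locally $\frac12$-H\"older rates, it is carried by the thin and the degenerate states. Both statements hold in every dimension (Theorem \ref{Tmain}).
\item For monotone projects (Assumption \ref{A3}), continuous rates give no atoms, and locally $\frac12$-H\"older rates give a density (Theorem \ref{Tmono}).
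\item A monotone project whose rate has modulus $\sqrt t\log^2(1/t)$ can have singular continuous mass arbitrarily close to one (Theorem \ref{Tsharp}). For other projects, thin and degenerate states can carry singular mass even with $C^\infty$ rates (Examples \ref{Edeg} and \ref{Ethin}).
\end{itemize}
We have not found these questions treated elsewhere. The results are qualitative, and we obtain no bound on the density.

The proof does not estimate the time regularity of the boundary. By smooth fit, a spatial derivative of the option value vanishes at the optimal time. Its volatility involves the Hessian, which is a semimartingale along the path however rough the rates are. We show that any It\^o process with a nonvanishing semimartingale volatility and a square-integrable drift has an absolutely continuous passage time (Lemma \ref{Lpassage}). The argument is a coupling by change of measure, a technique developed for Harnack inequalities by Arnaudon, Thalmaier and Wang \cite{ATW} and Wang \cite{W}. Section \ref{Shjb} adapts classical ideas from \cite{C,CPS}. Our counterexample is related to the Brownian motion with Cantor drift of Antunovi\'c, Burdzy, Peres and Ruscher \cite{ABPR}, except that the barrier must now arise from optimization.

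Sections \ref{Sproc} and \ref{Sprob} introduce the process and the stopping problem. Section \ref{Shjb} collects the regularity that we need from the HJB equations, and Section \ref{Slaw} proves the general theorem. Monotone projects are treated in Section \ref{Smono}, and the counterexamples are in Section \ref{Sone}.

\section{The stochastic process}\label{Sproc}

Let $\Theta=\{1,\dots,k\}$ be the set of subsidy levels. For $i\ne j$, let $\lambda_{ij}:[0,\infty)\to[0,\infty)$ be continuous, and put $\lambda_i=\sum_{j\neq i}\lambda_{ij}$. The regime $\theta$ jumps from $i$ to $j$ at rate $\lambda_{ij}(\zeta_s)$. The age $\zeta$ grows at unit speed and is reset to zero at each jump. We write $\nu_0=0$, and $\nu_1,\nu_2,\dots$ for the jump times. Then $\nu_m\to\infty$, and each $\nu_m$ with $m\ge1$ has an absolutely continuous law on $(0,\infty)$. To make age zero an interior point, we set $\lambda_{ij}(t)=\lambda_{ij}(0)$ for $t<0$ and allow negative initial ages.

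The economic indicator takes values in an open set $D\subseteq\R^n$ and solves
\[
dX_s=\alpha(X_s,\theta_s)\,ds+\sigma(X_s,\theta_s)\,dW_s ,
\]
where $W$ is a Brownian motion independent of $\theta$. The filtration $(\mathcal F_s)$ is the usual augmentation of the one generated by $(W,\theta)$. The \emph{frozen diffusion} of regime $i$ solves the same equation with $\theta\equiv i$.

\begin{assumption}\label{A1}
For each $i$, the functions $\alpha(\cdot,i)$ and $\sigma(\cdot,i)$ are of class $C^2$, the matrix $a=\sigma\sigma^T$ is positive definite at every point, and the frozen diffusion does not leave $D$.
\end{assumption}

The generator of the frozen diffusion is $\cA_i=\frac12a(\cdot,i):D^2+\alpha(\cdot,i)\cdot\nabla$. The symbols $\nabla$, $D^2$ and $D^3$ always refer to the space variable. For $z=(t,x)$ we use the cylinders
\[
Q_\delta(z)=(t-\delta^2,t+\delta^2)\times B_\delta(x),\qquad Q^+_\delta(z)=(t,t+\delta^2)\times B_\delta(x).
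\]
Distances in space-time are taken in the metric whose balls are the $Q_\delta(z)$. The space $W^{1,2}_p$ consists of the functions with one time derivative and two space derivatives in $L^p$.

\section{Optimal stopping problem}\label{Sprob}

As in \cite{OP}, the project earns $\Pi$, is discounted at rate $r$, and can be abandoned at cost $h$. With $\rho_s=\int_0^sr(X_v,\theta_v)\,dv$, the value function is
\[
V^*(t,x,i)=\sup_\tau E_{t,x,i}\Big[\int_0^\tau e^{-\rho_s}\Pi(X_s,\theta_s)\,ds-e^{-\rho_\tau}h(X_\tau,\theta_\tau)1_{\{\tau<\infty\}}\Big],
\]
where $(t,x,i)$ is the initial value of $(\zeta,X,\theta)$.

\begin{assumption}\label{A2}
For each $i$, we have $\Pi(\cdot,i),r(\cdot,i)\in C^2(D)$, $h(\cdot,i)\in C^4(D)$ and $r\geq0$. For some $\eps_0>0$ and $q>1$, the variable
\[
M^*=\sup_{s\geq 0}e^{\eps_0s-\rho_s}\,(|\Pi|+|h|)(X_s,\theta_s)
\]
has a $q$-th moment that is locally bounded in $(t,x)\in\R\times D$.
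\end{assumption}

The moment condition holds if $\inf r>0$ and the payoffs are bounded. It also holds for a switching geometric Brownian motion with payoffs of linear growth, if in each regime $r$ is a positive constant exceeding the growth rate. Assumptions \ref{A1} and \ref{A2} are in force throughout.

Define the option value, the stopping region and the candidate optimal time by
\[
u_i(t,x)=V^*(t,x,i)+h(x,i)\geq0,\qquad S_i=\{u_i=0\},\qquad \tau^*=\inf\{s\geq0:(\zeta_s,X_s)\in S_{\theta_s}\}.
\]
The \emph{gain from waiting} is
\begin{equation}\label{gain}
g_i(t,x)=(\Pi-\cA_ih+rh)(x,i)+\sum_{j\neq i}\lambda_{ij}(t)\big(V^*(0,x,j)+h(x,i)\big).
\end{equation}
We also put $G_i=g_i-(r(\cdot,i)+\lambda_i)u_i$. The next proposition is the HJB characterization of \cite{OP} in the form that we need.

\begin{prop}\label{Pvi}
The function $V^*$ is continuous, and $\tau^*$ is the smallest optimal stopping time. For each $i$ and each $p<\infty$, we have $u_i\in W^{1,2}_{p,\mathrm{loc}}(\R\times D)$ and
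\begin{equation}\label{vi}
(\partial_t+\cA_i)u_i=-G_i1_{\{u_i>0\}}\quad\text{a.e.},\qquad G_i\leq0\quad\text{on }S_i.
\end{equation}
\end{prop}

\begin{proof}
Fix $i$. Regard the reward $R^x_s$ for stopping at time $s$ as a functional of $(W,\theta)$, and let $P_t$ be the law of $(W,\theta)$ when the initial age is $t$. Then
\[
|V^*(t',x',i)-V^*(t,x,i)|\leq \int\sup_s|R^{x'}_s-R^x_s|\,dP_{t'}+\int\sup_s|R^x_s|\,d|P_{t'}-P_t|.
\]
Let $(t',x')\to(t,x)$. Scheff\'e's lemma, applied to $(\nu_1,\theta_{\nu_1})$, gives $P_{t'}\to P_t$ in total variation. We have $\sup_s|R_s|\le CM^*$ and $\sup_{s\geq T}|R_s-R_T|\leq Ce^{-\eps_0T}M^*$. Together with the continuous dependence of $X$ on its initial value, this gives $\sup_s|R^{x'}_s-R^x_s|\to0$ in probability. The $L^q$ bound now shows that both integrals tend to zero.

The reward is right-continuous and quasi-left-continuous on $[0,\infty]$, with an integrable supremum. Hence the dynamic programming principle holds and $\tau^*$ is the smallest optimal time \cite[Chapter I]{PS}. Apply this principle up to the first switch or the exit from a cylinder. It shows that $u_i$ is the value of a stopping problem for the frozen diffusion in that cylinder, with discount rate $r+\lambda_i$, running payoff $g_i$, obstacle zero and boundary data $u_i$. These data are continuous. Such a value belongs to $W^{1,2}_{p,\mathrm{loc}}$ and solves its variational inequality almost everywhere \cite{BL,F}. This gives the equation, since the derivatives of $u_i$ vanish almost everywhere on $S_i$. Finally, a short wait is profitable wherever $g_i>0$, so such points are not in $S_i$.
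\end{proof}

By the Sobolev embedding, every $\nabla u_j$ is continuous. Hence $\nabla g_i$ and $\nabla G_i$ are continuous too. On $S_i$ we have $\nabla u_i=0$, $G_i=g_i$ and $\nabla G_i=\nabla g_i$.

\begin{defi}
A stopping state $z\in S_i$ is \emph{neutral} if $g_i(z)=0$, and \emph{degenerate} if in addition $\nabla g_i(z)=0$. It is \emph{thin} if $g_i(z)<0$ and $|S_i\cap Q_\delta^+(z)|/|Q^+_\delta(z)|\to0$ as $\delta\to0$.
\end{defi}

\section{HJB equations}\label{Shjb}

From here until Section \ref{Sthm} we fix a regime and omit its index. We put $\cH=\partial_t+\cA$. Under $P_z$, with $z=(t,x)$, the process $X$ is the frozen diffusion started at $x$, and $\bX_s=(t+s,X_s)$. We let $\tau$ be the first time that $\bX$ hits $S$.

We use It\^o's formula for $W^{1,2}_p$ functions \cite{K1}, interior $W^{1,2}_p$ estimates \cite{K2}, and two forms of the Krylov--Safonov estimate \cite{KS,L}. Their constants depend only on local bounds for the coefficients and the ellipticity, and on the indicated parameters.
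\begin{itemize}
\item[(K1)] Let $M\geq2$. If $v\geq0$ and $|\cH v|\leq N$ in $Q_{2M\delta}(t,x)$, then $v(t+2\delta^2,y)\leq C_M(v(t,x)+N\delta^2)$ for $|y-x|\leq M\delta$.
\item[(K2)] Let $F\subseteq\overline{Q_\delta(t,x)}$ be closed, with $|F|\geq c\,\delta^{n+2}$. Started at $(t-2\delta^2,y)$ with $|y-x|\leq\delta$, the process $\bX$ hits $F$ before leaving $Q_{2\delta}(t,x)$ with probability at least $c'(c)>0$.
\end{itemize}

\subsection{Regularity in space}

\begin{lemma}\label{Lgrowth}
Let $K\subseteq S$ be compact and $l\in\{2,3\}$. Suppose that $|G|\leq C\delta^{l-2}$ on $Q_\delta(z_0)$ for all $z_0\in K$ and all small $\delta$. Then $u\leq C'\delta^l$ on $Q_\delta(z_0)$ for all $z_0\in K$ and all small $\delta$.
\end{lemma}

\begin{proof}
Let $z_0=(t_0,x_0)$ and $\omega(\delta)=\sup_{Q_\delta(z_0)}u$. By (K1), $u(t_0+2\delta^2,\cdot)\leq C_M\delta^l$ on $B_{M\delta}(x_0)$. Start $\bX$ in $Q_\delta(z_0)$, and stop it when its first coordinate reaches $t_0+2\delta^2$ or when $X$ leaves $B_{M\delta}(x_0)$. By a fourth moment bound, the second alternative has probability at most $CM^{-4}$. For large $M$, It\^o's formula therefore gives
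\[
\omega(\delta)\leq C_M\delta^l+\tfrac12M^{-l}\omega(M\delta).
\]
Iterating this inequality bounds $\omega(\delta)/\delta^l$.
\end{proof}

\begin{prop}\label{Preg}
The functions $\partial_tu$ and $D^2u$ are locally bounded. In the open set $\{u>0\}$, both $\nabla u$ and $D^2u$ belong to $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$. On the intersection of this set with any compact subset of $\R\times D$,
\begin{equation}\label{diff}
|\cH\nabla u|\leq C,\qquad|\cH D^2u|\leq C(1+|D^3u|).
\end{equation}
\end{prop}

\begin{proof}
Since $\nabla G$ is continuous, we may differentiate $\cH u=-G$ once in space in $\{u>0\}$. The interior estimates for $u$ and $\nabla u$ give
\[
|D^2u(z)|\leq C\Big(1+\delta^{-2}\sup_{Q_\delta(z)}u\Big)\qquad\text{whenever }Q_\delta(z)\subseteq\{u>0\}.
\]
For $z$ near $S$, take $\delta$ equal to the distance from $z$ to $S$ and apply Lemma \ref{Lgrowth} with $l=2$. As $D^2u=0$ almost everywhere on $S$, it follows that $D^2u$ is locally bounded. By \eqref{vi}, so is $\partial_tu$.

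This holds in every regime. By continuity of the gradients, each $\nabla V^*(0,\cdot,j)$ is locally Lipschitz. Thus \eqref{gain} shows that $D^2G$ is locally bounded, and we may differentiate the equation a second time. The two differentiated equations give \eqref{diff}.
\end{proof}

\subsection{One-sided states}

We say that $z\in S$ is \emph{one-sided} if $G(z)<0$ and there are a neighborhood $U$ of $z$ and a basis $e_1,\dots,e_n$ of $\R^n$ such that $e_l\cdot\nabla u>0$ on $U\cap\{u>0\}$ for every $l$. We will show that this covers all the states that are neither neutral nor thin. The arguments are of the type introduced in \cite{C,CPS}. We give them in full to show that continuity of $G$ in time is enough.

\begin{lemma}\label{Lglobal}
Let $\cH_0=\partial_t+\frac12a_0:D^2$, with $a_0$ constant and positive definite, and let $f>0$ be a constant. Suppose that $v\geq0$ on $\R^{1+n}$, that $v(0)=0$, that $\partial_tv$ and $D^2v$ are bounded, and that $\cH_0v=f$ in $\{v>0\}$. Then $v$ is convex in $x$ and nondecreasing in $t$.
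\end{lemma}

\begin{proof}
Let $w$ be either $\partial_tv$ or a second directional derivative $\partial_{ee}v$. It vanishes almost everywhere on $\{v=0\}$. Suppose that $\mu=\inf_{\{v>0\}}w<0$, and choose $(t_j,x_j)\in\{v>0\}$ with $w(t_j,x_j)\to\mu$. Let $d_j$ be the distance from this point to $\{v=0\}$.

A subsequence of $d_j^{-2}v(t_j+d_j^2t,x_j+d_jx)$ converges locally uniformly, with its gradients, to some $\bar v\geq0$. In the open set $O=Q_1(0)\cup\{\bar v>0\}$ the convergence is smooth and $\cH_0\bar v=f$. The corresponding derivative $\bar w$ satisfies $\cH_0\bar w=0$ and $\bar w\geq\mu=\bar w(0)$ in $O$. By the strong maximum principle, $\bar w=\mu$ on the open set $O'$ of points that can be reached from the origin by a path in $O$ with strictly increasing time. This set contains $Q_1^+(0)$.

Suppose that $w=\partial_{ee}v$, and take $z\in Q_1^+(0)$. Strict concavity along $e$ gives $\bar v(z)>0$. The maximal segment through $z$ in the direction $e$ on which $\bar v>0$ lies in $O'$. On this segment $\bar v$ is a concave parabola, so it reaches zero with nonzero slope. This is impossible, because $\bar v$ is nonnegative and $C^1$ in space.

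Suppose that $w=\partial_tv$. Then $a_0:D^2\bar v>0$ in $Q_1^+(0)$, so some $z\in Q_1^+(0)$ has $\nabla\bar v(z)\neq0$, and hence $\bar v(z)>0$. The forward time ray from $z$ stays in $O'$ while $\bar v>0$. Along it, $\bar v$ decreases linearly and $\nabla\bar v$ is constant. Again $\bar v$ reaches zero with a nonzero gradient, which is impossible.
\end{proof}

\begin{prop}\label{Pone}
A stopping state that is neither neutral nor thin is one-sided.
\end{prop}

\begin{proof}
Let $z_0=(t_0,x_0)$ be such a state and $f=-G(z_0)>0$. Choose $\delta_m\to0$ along which the density of $S$ in $Q^+_{\delta_m}(z_0)$ is bounded below. By Proposition \ref{Preg}, a subsequence of
\[
u_m(t,x)=\delta_m^{-2}u(t_0+\delta_m^2t,x_0+\delta_mx)
\]
converges locally uniformly, with its gradients, to a function $v$ as in Lemma \ref{Lglobal}.

The zero set of $v$ has positive measure in $Q^+_1(0)$. By convexity, one of its time slices at a positive time contains a ball. By monotonicity in time, $v=0$ on $(-\infty,\eta^2]\times B_{2\eta}(y)$ for some $y$ and some $\eta>0$. For $e\in B_\eta(-y)$ and $(t,x)\in Q_\eta(0)$, convexity gives
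\[
0=v(t,x-e)\geq v(t,x)-e\cdot\nabla v(t,x).
\]
Hence $\varphi_m=e\cdot\nabla u_m-u_m\geq-\eps_m$ on $\overline{Q_\eta(0)}$, where $\eps_m\to0$.

Let $\cH_m$ be the rescaled operator. By \eqref{vi} and \eqref{diff}, $\cH_m\varphi_m\leq-f/2$ in $Q_\eta(0)\cap\{u_m>0\}$ for large $m$. Also, $\varphi_m=0$ on $\{u_m=0\}$. Start the rescaled diffusion at $z=(t,x)\in Q_{\eta/2}(0)$, and let $\kappa$ be its exit time from $Q_\eta(0)\cap\{u_m>0\}$. If it leaves $Q_\eta(0)$ at time $\kappa$, then $\kappa+|X_\kappa-x|^2\geq\eta^2/4$. This event therefore has probability at most $C\,E\kappa$, and
\[
\varphi_m(z)\geq(f/2-C\eps_m)\,E\kappa\geq0\qquad\text{for large }m.
\]
Thus $e\cdot\nabla u_m\geq u_m$ on $Q_{\eta/2}(0)$. It remains to choose a basis in $B_\eta(-y)$.
\end{proof}

\section{The law of the optimal stopping time}\label{Slaw}

Throughout this section, $N\subset(0,\infty)$ is a Borel set of Lebesgue measure zero.

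\subsection{A first passage lemma}

The next lemma holds in any filtration for which $W$ is a Brownian motion. It assumes no Markov property.

\begin{lemma}\label{Lpassage}
Let $T$ be a bounded stopping time, and suppose that $dY_s=b_s\,ds+\vartheta_s\cdot dW_s$ on $[0,T]$, where $\int_0^Tb_s^2\,ds<\infty$ and $\vartheta$ is a continuous semimartingale on $[0,T]$. Almost surely, there is no $s\in N\cap(0,T]$ such that $Y_s=0$, $\vartheta_s\neq0$, and $Y>0$ on some interval $(s-\eps,s)$.
\end{lemma}

\begin{proof}
\textbf{Reduction.} We restart at a rational time, and stop when $Y$ reaches zero or $|\vartheta|$ falls to a given positive rational level. This leaves countably many cases of the following situation: $Y_0>0$, $Y>0$ on $[0,T)$, and $Z=|\vartheta|>0$ on $[0,T]$. We must show that $P(Y_T=0,\ T\in N)=0$.

By L\'evy's theorem, $dY=b\,ds+Z\,dB$ for a real Brownian motion $B$. Write $\log Z=\log Z_0+L+A$, where $L$ is a continuous local martingale and $A$ is continuous with finite variation. After a further localization, $\Delta_s=\langle L\rangle_s+\int_0^s|dA|$ is bounded on $[0,T]$. Put $T_j=T\wedge\inf\{s:Y_s\leq1/j\}$. Then $T_j\uparrow T$, and $T_j<T$ on $\{Y_T=0\}$. Moreover,
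\[
\eps_j:=2E[\Delta_T-\Delta_{T_j}]\longrightarrow0.
\]

\textbf{The coupling.} On $[T_j,T)$, solve
\[
d\xi=d\log Z+\frac ZY(e^{-\xi}-1)\,dB-5\,\frac{Z^2}{Y^2}\,\xi e^{-2\xi}\,ds,\qquad\xi_{T_j}=0,
\]
up to the time $\kappa$ at which $|\xi|$ reaches $1$, with $\kappa=T$ if it never does. The coefficients are locally Lipschitz in $\xi$, and $Z/Y$ is continuous on $[T_j,T)$, so the solution exists. Put $R=e^\xi Y/Z>0$. Then
\[
d\xi=d\log Z+\frac{1-e^\xi}R\,dB-\frac{5\xi}{R^2}\,ds,\qquad
d\log R=\frac{dB}R+\Big(\frac bY-\frac{5\xi}{R^2}-\frac{e^{2\xi}}{2R^2}\Big)ds.
\]
Consequently, $R$ has unit volatility:
\begin{equation}\label{R}
dR=dB+\beta\,ds,\qquad\beta=\frac{e^\xi b}Z+\frac{1-e^{2\xi}-10\xi}{2R}.
\end{equation}

\textbf{The energy estimate.} For $|\xi|\leq1$ we have $|1-e^\xi|\leq2|\xi|$, so $d\langle\xi\rangle\leq2\,d\langle L\rangle+8\xi^2R^{-2}ds$. By It\^o's formula,
\[
d(\xi^2)\leq 2\,d\Delta-2\xi^2R^{-2}\,ds+d(\text{local martingale}).
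\]
Localization and Fatou's lemma give
\begin{equation}\label{energy}
P(\kappa<T)+2E\int_{T_j}^\kappa\frac{\xi^2}{R^2}\,ds\leq\eps_j.
\end{equation}
Since $|\beta|\leq C(|b|/Z+|\xi|/R)$, it follows that $\int_{T_j}^\kappa\beta^2\,ds<\infty$ almost surely.

\textbf{Conclusion.} On $\{T_j<T\}$, continue $R$ beyond $\kappa$ by \eqref{R} with $\beta=0$, and let $T'$ be its first zero. Cut $\beta$ off when $\int\beta^2ds$ reaches a given integer. By Girsanov's theorem, under an equivalent measure the resulting process is, conditionally on $\mathcal F_{T_j}$, a Brownian motion started from $R_{T_j}>0$. Its first zero has a density. Letting the integer tend to infinity gives $P(T_j<T,\ T'\in N)=0$.

On $\{Y_T=0,\ \kappa=T\}$, the process $R=e^\xi Y/Z$ is positive before $T$ and tends to zero at $T$, so $T'=T$. Hence $P(Y_T=0,\ T\in N)\leq\eps_j$ by \eqref{energy}. Let $j\to\infty$.
\end{proof}

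\subsection{Stopping at one-sided states}

\begin{prop}\label{Pac}
For every $z\notin S$, we have $P_z(\tau\in N,\ \bX_\tau\text{ is one-sided})=0$.
\end{prop}

\begin{proof}
Let $T$ be the minimum of $\tau$ and the exit time of $\bX$ from a compact subset of $\R\times D$. By exhaustion, it suffices to work on $\{\tau=T\}$. On $[0,T)$, put $U=u(\bX)$, $Y=\nabla u(\bX)$ and $\Gamma=D^2u(\bX)$. By Proposition \ref{Preg} and It\^o's formula,
\[
dU=-G\,ds+Y^T\sigma\,dW,\qquad dY=b\,ds+\Gamma\sigma\,dW,\qquad d\Gamma=c\,ds+D^3u\,\sigma\,dW.
\]
Here $b$ and $\Gamma$ are bounded, and $|c|\leq C(1+|D^3u|)$.

By ellipticity, the drift of $|\Gamma|^2$ is at least $c_0|D^3u|^2-C$ for some $c_0>0$. Since $\Gamma$ is bounded, we obtain
\[
E\int_0^T|D^3u(\bX_s)|^2\,ds<\infty.
\]
Therefore $\Gamma$ extends to a continuous semimartingale on $[0,T]$.

We claim that $\Gamma_T\neq0$ almost surely on $\{\tau=T,\ G(\bX_\tau)<0\}$. For $\eps>0$, put $\Phi=U+|Y|^2/(2\eps)$. Then
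\[
d\Phi=\Big(-G+\frac{Y\cdot b}\eps+\frac{|\Gamma\sigma|^2}{2\eps}\Big)ds+Y^T\Big(I+\frac\Gamma\eps\Big)\sigma\,dW.
\]
While $|\Gamma|<\eps$, we have $d\langle\Phi\rangle\leq C|Y|^2ds\leq2C\eps\Phi\,ds$. So there is a constant $C_1$, independent of $\eps$, such that $\log\Phi$ has nonnegative drift while
\begin{equation}\label{three}
|\Gamma|<\eps,\qquad|Y|<\eps^2,\qquad-G(\bX)>C_1\eps.
\end{equation}
Start at a rational time, and stop at $T$ or when \eqref{three} first fails. On this interval $\log\Phi$ is a continuous local submartingale that is bounded above, so it cannot tend to $-\infty$. But if $\tau=T$, $G(\bX_\tau)<0$ and $\Gamma_T=0$, then for some rational $\eps$ the inequalities \eqref{three} hold on a left neighborhood of $\tau$, and $\Phi\to0$. This proves the claim.

Cover the one-sided states by countably many of the neighborhoods in their definition. If $\bX_\tau$ is one-sided, then some vector $e$ of an associated basis has $\Gamma_Te\neq0$. The process $e\cdot Y$ is positive just before $\tau$ and vanishes at $\tau$. Its volatility $\sigma^T\Gamma e$ is a continuous semimartingale that is nonzero at $\tau$. Lemma \ref{Lpassage}, applied to each of the countably many vectors $e$, completes the proof.
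\end{proof}

\subsection{Stopping at neutral states}

Now suppose that the rates are $\frac12$-H\"older. The idea is that, on every small scale, the process has a definite chance of passing the neutral states and being stopped elsewhere.

\begin{prop}\label{Pneutral}
Suppose that the rates are locally $\frac12$-H\"older. For every $z\notin S$,
\[
P_z(\tau<\infty,\ G(\bX_\tau)=0,\ \nabla G(\bX_\tau)\neq0)=0.
\]
\end{prop}

\begin{proof}
It suffices to treat a compact set $K\subseteq S\cap\{G=0,\ \nabla G\neq0\}$. Let $\Omega_K=\{\tau<\infty,\ \bX_\tau\in K\}$ and $\phi(z)=P_z(\Omega_K)$. The times $\tau_j=j\wedge\inf\{s:u(\bX_s)\leq1/j\}$ increase to $\tau$ and are strictly smaller than it. By L\'evy's zero-one law, $\phi(\bX_{\tau_j})\to1$ almost surely on $\Omega_K$. If the proposition fails, there are therefore points $z_m\notin S$ with
\begin{equation}\label{contra}
\delta_m:=\operatorname{dist}(z_m,K)\to0,\qquad\phi(z_m)\to1.
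\end{equation}

\textbf{Rescaling.} Let $(t_m,x_m)\in K$ be nearest to $z_m$, and put
\[
u_m(t,x)=\delta_m^{-3}u(t_m+\delta_m^2t,x_m+\delta_mx),\qquad G_m(t,x)=\delta_m^{-1}G(t_m+\delta_m^2t,x_m+\delta_mx).
\]
Let $S_m$ and $K_m$ be the rescaled sets. By \eqref{gain} and Proposition \ref{Preg}, $G$ is locally $\frac12$-H\"older in time, and we know that $\nabla G$ is continuous. In particular, Lemma \ref{Lgrowth} applies with $l=3$. Along a subsequence, the following hold.
\begin{itemize}
\item $G_m\to\bar G(t,x)=\xi\cdot x-\gamma(t)$ locally uniformly. Here $\xi\neq0$, $\gamma(0)=0$, and $|\gamma(t)-\gamma(s)|\leq L|t-s|^{1/2}$ for some $L>0$.
\item $u_m\to\bar u$ locally uniformly and weakly in $W^{1,2}_{p,\mathrm{loc}}$, with $0\leq\bar u\leq C(|x|+|t|^{1/2})^3$.
\item $1_{S_m}\to\chi$ weakly-$*$ in $L^\infty$, and the rescaled points $z_m$ converge to a point $\bar z$ at distance $1$ from the origin.
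\item The rescaled diffusions converge in law to a Brownian motion $B$ with a nondegenerate covariance $a_0$.
\end{itemize}
With $\cH_0=\partial_t+\frac12a_0:D^2$, the limit of \eqref{vi} is
\begin{equation}\label{limit}
\cH_0\bar u=-\bar G(1-\chi)\leq-\bar G.
\end{equation}
Let $\bar K$ be the set of all subsequential limits of points of $K_m$. It is a closed subset of $\{\bar u=\bar G=0\}$, and it does not contain $\bar z$. A compact set disjoint from $\bar K$ is disjoint from $K_m$ for large $m$.

\textbf{A window without neutral states.} Let $(t,x)\in\bar K$, and let $B_0=0$. By \eqref{limit} and It\^o's formula,
\[
E\int_0^\kappa\bar G(t+s,x+B_s)\,ds\leq0
\]
for every bounded stopping time $\kappa$. Take $\kappa=2$ if $\xi\cdot B_1>2L$, and $\kappa=1$ otherwise. Since $\bar G(t+s,x+B_s)=\xi\cdot B_s-(\gamma(t+s)-\gamma(t))$, we get
\begin{equation}\label{rise}
\int_0^1(\gamma(t+s)-\gamma(t))\,ds\geq c_1:=(2-\sqrt2)L\,P(\xi\cdot B_1>2L)>0.
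\end{equation}
The integral of the left-hand side over $t\in[t_*,2t_*]$ equals
\[
\int_0^1\int_0^s\big(\gamma(2t_*+v)-\gamma(t_*+v)\big)\,dv\,ds\leq L\sqrt{t_*}.
\]
Fix $t_*>\max\{1,L^2/c_1^2\}$. Then \eqref{rise} fails on a nonempty open interval $J\subset(t_*,2t_*)$. Hence $\bar K$ does not meet $J\times\R^n$.

\textbf{Stopping states after the window.} We claim that $\chi$ does not vanish almost everywhere on $\{t>2t_*\}$. If it does, then
\[
w=\bar u+t\,\xi\cdot x-\int_0^t\gamma(s)\,ds
\]
solves $\cH_0w=0$ in this half-space and has at most cubic parabolic growth. Interior estimates on $Q^+_\delta(z)$, with $\delta\to\infty$, show that $w$ is a polynomial of parabolic degree at most three. Its part of degree three has the form $w_3(x)-\frac t2\,a_0:D^2w_3(x)$, with $w_3$ a homogeneous cubic. Since $\bar u\geq0$, letting $|x|\to\infty$ forces $w_3=0$. Thus
\[
\bar u(t,x)=-t\,\xi\cdot x+O(1+|x|^2+t^{3/2}).
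\]
This is negative at $x=t^{3/4}\xi$ for large $t$, which proves the claim.

The surface $\{\bar G=0\}$ has measure zero. So there are $\hat z=(\hat t,\hat x)$ and $\eta>0$ with
\[
\overline{Q_{2\eta}(\hat z)}\subset\{t>2t_*,\ \bar G\neq0\},\qquad\liminf_m|S_m\cap Q_\eta(\hat z)|>0.
\]

\textbf{Passing through the window.} Choose a continuous function of time whose graph joins $\bar z$ to $(\hat t-2\eta^2,\hat x)$ and meets $\{\bar G=0\}$ at most at its starting point and at one time in $J$. This is possible because $\xi\neq0$. The graph is disjoint from $\bar K$, and so is a closed tube around it of radius less than $\eta$.

By convergence in law, the rescaled diffusion started from the rescaled point $z_m$ follows this tube with probability bounded below. By (K2), it then hits $S_m$ before leaving $Q_{2\eta}(\hat z)$ with probability bounded below. For large $m$, such a path hits $S_m$ without having met $K_m$. Hence $\limsup\phi(z_m)<1$, which contradicts \eqref{contra}.
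\end{proof}

\subsection{The general result}\label{Sthm}

We return to the switching process. On $\{\tau^*<\infty\}$, the \emph{terminal state} is the point $(\zeta_{\tau^*},X_{\tau^*})$ of $S_{\theta_{\tau^*}}$.

\begin{teo}\label{Tmain}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix any initial state and any Borel set $N\subset(0,\infty)$ of Lebesgue measure zero.
\begin{itemize}
\item[(a)] If the rates are continuous, then almost surely on $\{\tau^*\in N\}$ the terminal state is thin or neutral.
\item[(b)] If the rates are locally $\frac12$-H\"older, then almost surely on $\{\tau^*\in N\}$ the terminal state is thin or degenerate.
\end{itemize}
\end{teo}

\begin{proof}
The switching times have absolutely continuous laws, so $P(\tau^*=\nu_m\in N)=0$ for every $m$. It remains to consider the events $\{\nu_m<\tau^*<\nu_{m+1}\}$.

Condition on $\mathcal F_{\nu_m}$. Until $\nu_{m+1}$, the pair $(\zeta,X)$ agrees with the frozen space-time diffusion of regime $\theta_{\nu_m}$, driven by $W_{\nu_m+\cdot}-W_{\nu_m}$. On the event considered, this diffusion starts outside $S_{\theta_{\nu_m}}$, and $\tau^*-\nu_m$ is its hitting time of that set. Apply Proposition \ref{Pac} to the null set $(N-\nu_m)\cap(0,\infty)$. It shows that, almost surely on $\{\tau^*\in N\}$, the terminal state is not one-sided. Part (a) now follows from Proposition \ref{Pone}. For part (b), apply Proposition \ref{Pneutral} as well.
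\end{proof}

\section{The monotone case}\label{Smono}

For the usual abandonment problems, the exceptional states can be ruled out from the data.

\begin{assumption}\label{A3}
The set $D$ is a product of intervals, the functions $r$ and $h$ depend only on the regime, and $\partial_l\Pi>0$ for $l=1,\dots,n$. Moreover, $x\leq y$ implies $X^x_s\leq X^y_s$ for all $s$, in the coordinatewise order.
\end{assumption}

The last condition is automatic when $n=1$. In higher dimensions it holds, for instance, for correlated switching geometric Brownian motions.

\begin{teo}\label{Tmono}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and fix any initial state.
\begin{itemize}
\item[(a)] If the rates are continuous, the law of $\tau^*$ has no atoms in $(0,\infty)$, and its singular part on $(0,\infty)$ is carried by neutral terminal states.
\item[(b)] If the rates are locally $\frac12$-H\"older, the law of $\tau^*$ on $(0,\infty)$ is absolutely continuous.
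\end{itemize}
\end{teo}

\begin{proof}
Let $e_l$ be a coordinate vector, and let $\tau^*$ be the optimal time from $(t,x,i)$. Use the same time from $(t,x+\eps e_l,i)$. The discount factors and the exit costs agree, so
\[
V^*(t,x+\eps e_l,i)-V^*(t,x,i)\geq E\int_0^{\tau^*}e^{-\rho_s}\big(\Pi(X_s^{x+\eps e_l},\theta_s)-\Pi(X^x_s,\theta_s)\big)\,ds.
\]
The integrand is nonnegative. The derivative $\partial_lX^x_s$ of the flow is continuous in $s$, has nonnegative components, and equals $e_l$ at $s=0$. Fatou's lemma gives
\[
\partial_lu_i(t,x)\geq E\int_0^{\tau^*}e^{-\rho_s}\,\nabla\Pi(X_s^x,\theta_s)\cdot\partial_lX_s^x\,ds .
\]
The right-hand side is nonnegative, and it is positive when $u_i(t,x)>0$. Hence every stopping state that is not neutral is one-sided. By \eqref{gain}, $\partial_lg_i\geq\partial_l\Pi>0$, so no state is degenerate.

The proof of Theorem \ref{Tmain} shows that, on $\{\tau^*\in N\}$, the terminal state is almost surely not one-sided. It is therefore neutral. With $\frac12$-H\"older rates it must also be degenerate, which gives (b).

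Finally, taking $N=\{s\}$ gives $P(\tau^*=s)\leq P(g_{\theta_s}(\zeta_s,X_s)=0)$. Conditionally on $\theta$, the variable $X_s$ has a density. Each set $\{x:g_i(t,x)=0\}$ is Lebesgue null, because $\partial_1g_i>0$. So there is no atom at $s$.
\end{proof}

\section{The one-dimensional case: sharpness}\label{Sone}

In this section $X_s=x+W_s$ is a real Brownian motion, $r=1$, and there are two regimes. Regime $1$ is a subsidy, withdrawn at rate $\lambda=\lambda_{12}$. Regime $2$ is permanent. The process starts in regime $1$ at age zero.

\begin{teo}\label{Tsharp}
Consider the project
\begin{equation}\label{model}
\Pi(x,1)=x,\qquad\Pi(x,2)=\tanh x-2,\qquad h(\cdot,1)=0,\qquad h(\cdot,2)=1,
\end{equation}
which satisfies Assumptions \ref{A1}, \ref{A2} and \ref{A3}. For every $\eps>0$ there are a nondecreasing rate $\lambda$, an initial value $x$ and a compact set $\cK\subset[1,2]$ of Lebesgue measure zero such that
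\[
|\lambda(t)-\lambda(s)|\leq C|t-s|^{1/2}\log^2\frac1{|t-s|}\qquad\text{for }0<|t-s|\leq\tfrac12,
\]
and $P(\tau^*\in\cK)\geq1-\eps$. The law of $\tau^*$ then has a singular continuous part of mass at least $1-\eps$.
\end{teo}

\begin{proof}
\textbf{Bounds on the stopping region.} In regime $2$ we have $\Pi+rh<0$, so it is optimal to stop at once and $V^*(\cdot,\cdot,2)=-1$. Therefore $g_1(t,x)=x-\lambda(t)$. Compensating the jump at $\nu_1$ gives
\[
u_1(t,x)=\sup_\tau E\int_0^{\tau\wedge\nu_1}e^{-s}\big(x+W_s-\lambda(t+s)\big)\,ds.
\]
By the H\"older and Burkholder--Davis--Gundy inequalities, there is a constant $C_0>0$ such that, for every bounded stopping time $\kappa$,
\begin{equation}\label{bdg}
E\int_0^\kappa W_s\,ds\leq\big(E\kappa^{3/2}\big)^{2/3}\Big(E\sup_{s\leq\kappa}|W_s|^3\Big)^{1/3}\leq C_0\,E\int_0^\kappa\sqrt s\,ds.
\end{equation}
Put $b_-(t)=\inf_{s\geq0}\big(\lambda(t+s)-C_0\sqrt s\big)$. Write $e^{-s}=\int_s^\infty e^{-v}dv$ and apply \eqref{bdg} to $\kappa=\tau\wedge\nu_1\wedge v$. This shows that $u_1(t,x)=0$ when $x\leq b_-(t)$. Together with \eqref{vi}, we obtain
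\begin{equation}\label{sandwich}
\{x\leq b_-(t)\}\subseteq S_1\subseteq\{x\leq\lambda(t)\}.
\end{equation}

\textbf{The rate.} Fix $\Lambda>4+C_0^2$ and $\ell\in(0,1)$, and let $\ell_m=\ell\,4^{-m}(m+1)^{-4}$. Start from $[1,1+\ell]$, and at step $m\geq1$ keep the two end subintervals of length $\ell_m$ of each current interval. The resulting Cantor set $\cK$ has measure zero. Its \emph{gaps} are the components of $[1,1+\ell]\setminus\cK$, and they satisfy
\begin{equation}\label{gaps}
\sum_I|I|^{1/2}\leq\sum_{m\geq0}2^m\ell_m^{1/2}\leq2\sqrt\ell.
\end{equation}
Let $\lambda=0$ on $[0,1]$. On $[1,1+\ell]$, let $\lambda$ be the continuous function that is constant on the gaps and increases by $\Lambda2^{-m}$ across each interval of level $m$. For $t\geq1+\ell$, let $\lambda(t)=\Lambda+t-1-\ell$.

An interval whose length lies in $(\ell_{m+1},\ell_m]$ meets at most two intervals of level $m$. Since $2^{-m}=(\ell_m/\ell)^{1/2}(m+1)^2$, this gives the stated modulus of continuity. In particular, $\lambda$ is uniformly continuous, so $b_-$ is continuous. Also,
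\begin{equation}\label{late}
\lambda(t+s)-C_0\sqrt s\geq\Lambda-1-C_0^2/4>3\Lambda/4\qquad\text{if }t\geq1\text{ and }t+s\geq1+\ell.
\end{equation}

\textbf{Stopping in a gap.} Take $x=\Lambda/2$, and consider the event
\[
\Omega_0=\Big\{\sup_{s\leq2}|W_s|<\Lambda/4,\ \nu_1>1+\ell\Big\}.
\]
On $\Omega_0$, \eqref{sandwich} and \eqref{late} give
\[
1<\tau^*\leq1+\ell,\qquad b_-(\tau^*)\leq X_{\tau^*}\leq\lambda(\tau^*),\qquad X_{\tau^*}<3\Lambda/4.
\]
Suppose that $t=\tau^*$ lies in a gap, and let $s$ attain the infimum defining $b_-(t)$. Then $s>0$, because $\lambda$ is constant near $t$, and $t+s<1+\ell$ by \eqref{late}. Choose $m\geq1$ with $\ell_m\leq s/4<\ell_{m-1}$. Since $b_-(t)\leq\lambda(t)$,
\[
\lambda(t+s)-\lambda(t)\leq C_0\sqrt s\leq4C_02^{-m}<\Lambda2^{-m}.
\]
So $[t,t+s]$ contains no interval of level $m$. After removing the at most two such intervals that it meets, we are left with an interval of length at least $s/2$, contained in a gap $I$.

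Let $\lambda_I$ be the value of $\lambda$ on $I$. We have $s\leq2|I|$ and $\lambda(t)\leq\lambda_I\leq\lambda(t+s)$. Therefore $(\tau^*,X_{\tau^*})$ lies in the rectangle
\[
\big([1,2]\cap[\inf I-2|I|,\ \sup I]\big)\times\big[\lambda_I-C_0\sqrt{2|I|},\ \lambda_I\big].
\]
The graph of $X$ meets this rectangle with probability at most $C_1|I|^{1/2}$, where $C_1$ depends only on $C_0$. Indeed, the density of $X$ at the left end of the time interval is at most $1$, and its subsequent oscillation over that interval is independent, with mean $O(|I|^{1/2})$.

Summing with \eqref{gaps}, and using $P(\nu_1\leq1+\ell)\leq\Lambda\ell$, we get
\[
P(\tau^*\notin\cK)\leq P\Big(\sup_{s\leq2}|W_s|\geq\Lambda/4\Big)+\Lambda\ell+2C_1\sqrt\ell.
\]
Choose first $\Lambda$ large and then $\ell$ small. The absence of atoms follows from Theorem \ref{Tmono}(a).
\end{proof}

Neither exception in Theorem \ref{Tmain}(b) can be removed, even when the rates are smooth.

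\begin{example}\label{Edeg}
In \eqref{model}, replace $\Pi(x,1)$ by $1$, and take $\lambda(t)=t$. Then $g_1(t,x)=1-t$ and $\tau^*=1\wedge\nu_1$. The law of $\tau^*$ has an atom of mass $e^{-1/2}$ at time $1$, carried by degenerate states.
\end{example}

\begin{example}\label{Ethin}
Let $\psi$ be a smooth function with $0\leq\psi\leq\frac12$ and $|\psi'|\leq\frac12$, whose zero set $F$ is the middle-thirds Cantor set in $[1,2]$. Take
\[
h=0,\qquad\Pi(x,1)=x^2-2,\qquad\Pi(x,2)=x^2,\qquad\lambda=\frac{1+\psi-\psi'}{1-\psi}.
\]
For $t\geq0$, the functions $v(t,x,1)=x^2+\psi(t)$ and $v(t,x,2)=x^2+1$ solve the linear system for the value of never stopping. As they are nonnegative, It\^o's formula gives $V^*=v$. The stopping states are therefore the points of $F\times\{0\}$ in regime $1$. There $g_1=-1$, so they are thin.

The Brownian zero set meets every compact subset of $(0,\infty)$ of Hausdorff dimension greater than $\frac12$ with positive probability \cite{H}. Since $F$ has dimension $\log2/\log3$, and $\nu_1$ is independent of $W$ with $P(\nu_1>2)>0$, we conclude that $P(\tau^*\in F)>0$.
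\end{example}

\end{document}
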